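# Learning Canonical Register Automata over Ordered Data Domains: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tang and Yen showed that the canonical deterministic register automaton of a language over the ordered rationals or integers can be learned with polynomially many membership, equivalence and memorability queries. We give a shorter proof. A learner that knows the memorable values of a word can restart the target in the state reached by that word, with any register contents of the right order type. A counterexample then exposes a wrong transition just as it does for finite automata, and the learner simply discards the guess it made for that transition. No observation table is needed. The argument also proves the original bounds for the original algorithm. Finally, for a target with $n$ states and $m$ transitions and counterexamples of length at most $d$, it gives a learner with $n$ equivalence queries instead of $m(n-1)$, and $O(mn+n\log d)$ membership queries instead of $O(dmn+m^3n^3)$.

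## 1 Introduction

In Angluin's model of active learning [1], a learner identifies an unknown language $L$ by questioning a teacher. A *membership query* reveals whether a chosen word lies in $L$. An *equivalence query* submits an automaton, which the teacher either accepts or refutes with a misclassified word. Polynomially many such queries suffice to find the minimal automaton of a regular language.

We consider *deterministic register automata* (DRAs), which read numbers, store some of them, and compare later inputs with the stored ones. Benedikt, Ley and Puppis [3] showed that every DRA language has a canonical automaton. It stores exactly the *memorable* values of the input, those that can still affect acceptance. A *memorability query* [2] asks the teacher for these values.

The main theorem of Li, Tang and Yen [9, Sect. 4.1] states that their learner finds the canonical DRA with $m$ memorability queries, at most $m(n-1)$ equivalence queries and $O(dmn+m^3n^3)$ membership queries. Here the target has $n$ states and $m$ transitions, and $d$ bounds the length of counterexamples. Their proof compares the rows of an observation table up to order-preserving renamings, by a relation that is neither symmetric nor transitive. It shows that inequivalence has a one-suffix witness and that the choice of renaming is immaterial. It then renames the unread part of a counterexample twice per letter, and matches the resulting computation with the true run by induction.

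**Contributions.** Our proof leaves the counterexample unchanged and renames the word that leads to a state. The experiment so performed is a pair: register contents and a suffix. We define its outcome on the states of the target, so independence of the renaming is automatic. The learner keeps only a list of words and a record of refuted guesses. Its correctness follows from three short lemmas and a count (Theorem 11).

The same theorem covers the algorithm of [9] with its stated bounds (Corollary 12). Reusing the experiments gives the improved bounds of the abstract (Corollary 13). The only result we import is the theorem of [3] on the canonical automaton, which is needed to state the problem and is also assumed in [9].

**Related Work.** The closest work is [9]. From it we take the choice of one-letter extensions, the reduction from integers to rationals, and the idea of counting the wrong targets of each transition. Memorability queries are due to Balachander, Filiot, Gentilini and Tzevelekos [2], who used them for polynomial-time learning with equality tests.

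Two further ingredients come from finite automata. The binary search in a counterexample is that of Rivest and Schapire [11]. Keeping pairwise inequivalent words and eliminating possible targets of their extensions is the viewpoint of the $L^{\#}$ algorithm of Vaandrager, Garhewal, Rot and Wißmann [12]. Invariance under renaming underlies nominal automata [4] and their learning algorithms [8, 10]. Our contribution is the observation that, with the experiments above, the finite-state arguments apply directly to ordered DRAs. Learners based on tree queries [5, 6, 7] treat a different problem, in which the registers must be inferred without a memorability oracle.

## 2 Preliminaries

Let $\Sigma$ be $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. For words of equal length, write $a_1\cdots a_\ell\sim b_1\cdots b_\ell$ if $a_i<a_j\Leftrightarrow b_i<b_j$ for all $i,j$. The class $\operatorname{tp}(u)$ of a word $u$ is its *type*. A *data language* is a union of types.

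**Definition 1.** A *DRA* has finitely many states, an initial state $q_0$, a set of final states and a set of transitions. Each state $q$ has a number $k(q)$ of registers, with $k(q_0)=0$. A transition is a tuple $(p,\tau,E,q)$, where $\tau$ is a type of length $k(p)+1$, $E\subseteq\{1,\dots,k(p)+1\}$ and $k(q)=k(p)+1-|E|$. Each pair $(p,\tau)$ has at most one transition.

A *configuration* is a pair $(q,r)$, where $r$ is a word of $k(q)$ distinct letters. A transition $(p,\tau,E,q)$ gives the step $(p,r)\xrightarrow{a}(q,r')$ if $ra$ has type $\tau$ and deleting the positions $E$ from $ra$ leaves $r'$. If $a$ already occurs in $r$, its old position must belong to $E$.

A word is *accepted from* a configuration if it leads from there to a final state. The DRA *recognizes* the words accepted from $(q_0,\varepsilon)$. It is *complete* if every word has a run from $(q_0,\varepsilon)$, and *well-typed* if the state entered by a step determines the type of the new register word.

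A *renaming* is an increasing bijection of $\mathbb Q$, applied to words letter by letter. If $u\sim v$ in $\mathbb Q^*$, piecewise linear interpolation gives a renaming that maps $u$ to $v$. Transitions inspect only types, so in every DRA over $\mathbb Q$ and for every renaming $\sigma$,

$$
(p,r)\xrightarrow{z}(q,r')\iff(p,\sigma(r))\xrightarrow{\sigma(z)}(q,\sigma(r')). \tag{1}
$$

## 3 Canonical DRAs over Dense and Non-Dense Ordered Domains

We recall the canonical automaton and then reduce all three domains to $\mathbb Q$. Write $u[a/b]$ for the word $u$ with every $a$ replaced by $b$.

**Definition 2** (cf. [3, 9]). Let $L$ be a data language. A letter $a$ of $u$ is *memorable* if there are words $u',z$ and letters $a',b'$ such that

- $ua\sim u'a'$ and $u'z\sim(u'z)[a'/b']$, and
- exactly one of $u'z$ and $u'[a'/b']\,z$ lies in $L$.

The word $\operatorname{mem}(u)$ lists the memorable letters of $u$ in order of last occurrence. Over $\mathbb Q$, words $u,v$ are *equivalent*, written $u\cong v$, if $\operatorname{mem}(u)\sim\operatorname{mem}(v)$ and, for all $y,y'$,

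$$
\operatorname{mem}(u)\,y\sim\operatorname{mem}(v)\,y'\quad\text{implies}\quad uy\in L\Leftrightarrow vy'\in L .
$$

The *canonical automaton* $\mathcal A$ has the classes $[u]$ as states, and $[u]$ has $|\operatorname{mem}(u)|$ registers. The initial state is $[\varepsilon]$, and $[u]$ is final if $u\in L$. The transitions are

$$
\bigl([u],\ \operatorname{tp}(\operatorname{mem}(u)a),\ E(u,a),\ [ua]\bigr).
$$

Here $E(u,a)$ consists of the positions of $\operatorname{mem}(u)a$ whose letters are not memorable in $ua$, together with the old position of $a$ if it has one.

**Theorem 3** (Benedikt, Ley and Puppis [3]). *If $L\subseteq\mathbb Q^*$ is recognized by a DRA, then $\cong$ is an equivalence relation of finite index, and $\mathcal A$ is a complete well-typed DRA recognizing $L$. Among such DRAs it has the fewest states and registers.*

By construction, the run of $\mathcal A$ on any word $u$ is

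$$
([\varepsilon],\varepsilon)\xrightarrow{u}([u],\operatorname{mem}(u)). \tag{2}
$$

Indeed, each step keeps only memorable letters, in order of last occurrence. No memorable letter is missing, because by (1) a type-preserving replacement of an unstored letter does not change the configuration reached.

For a data language $L$ over $\mathbb Z$ or $\mathbb R$, let $L_{\mathbb Q}\subseteq\mathbb Q^*$ consist of the same types. The following reduction is from [9]; we include its proof.

**Proposition 4.** *The same DRAs recognize $L$ and $L_{\mathbb Q}$. Each query about $L_{\mathbb Q}$ can be answered by one query of the same kind about $L$, and counterexample lengths are preserved.*

*Proof.* Every type occurs in all three domains, as one sees by replacing letters with their ranks. Membership and acceptance depend only on the type of a word. This proves the first claim and translates membership queries and counterexamples. The conditions for memorability involve only the types of $ua$ and $u'a'b'z$, so witnesses can be moved between domains. Hence words of the same type have their memorable letters in the same positions. ∎

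The canonical DRA of $L_{\mathbb Q}$ is therefore also minimal for $L$, and it is the automaton to be learned. From now on we work over $\mathbb Q$.

## 4 Active Learning of DRAs

Fix a DRA-recognizable language $L$ whose canonical automaton $\mathcal A$ has $n$ states and $m$ transitions. The teacher answers three kinds of queries:

- $\mathsf{MQ}(u)$ tells whether $u\in L$.
- $\mathsf{Mem}(u)$ returns $\operatorname{mem}(u)$.
- $\mathsf{EQ}(\mathcal H)$ confirms that $\mathcal H$ recognizes $L$, or returns a word on which they disagree.

Let $d\ge1$ bound the length of these counterexamples.

### 4.1 Learning DRAs with Memorability Queries

**Definition 5 (Test).** A *test* is a pair of words $(r,z)$. A word $u$ *passes* it if $r\sim\operatorname{mem}(u)$ and $\mathcal A$ accepts $z$ from $([u],r)$.

**Lemma 6.** *Equivalent words pass the same tests. If a renaming $\sigma$ maps $\operatorname{mem}(u)$ to $r$, then $u$ passes $(r,z)$ if and only if $\sigma(u)z\in L$.*

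*Proof.* Equivalent words have the same state and memorable words of the same type. By (1) and (2), the word $\sigma(u)$ leads $\mathcal A$ to $([u],r)$. ∎

Once $\operatorname{mem}(u)$ is known, running a test on $u$ thus costs at most one membership query.

Let $c_1<\dots<c_k$ be the memorable letters of $u$. The *extensions* of $u$ are the words $ub$, where $b$ is one of the $c_i$, one of the midpoints $(c_i+c_{i+1})/2$, or one of $c_1-1$ and $c_k+1$. If $k=0$, take only $b=0$. These letters realize each possible type of $\operatorname{mem}(u)b$ exactly once. So the extensions of $u$ correspond bijectively to the transitions of $\mathcal A$ leaving $[u]$.

**Definition 7 (Hypothesis).** Let $U$ be a finite list of distinct words that starts with $\varepsilon$ and in which every other word is an extension of an earlier one. Let $X$ be the set of all extensions of words in $U$. Let $h\colon X\to U$ satisfy $\operatorname{mem}(h(x))\sim\operatorname{mem}(x)$ for all $x\in X$, and $h(x)=x$ for $x\in X\cap U$.

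The *hypothesis* $\mathcal H$ has states $U$, initial state $\varepsilon$ and final states $U\cap L$. State $u$ has $|\operatorname{mem}(u)|$ registers. Each $x=ub\in X$ contributes the transition

$$
\bigl(u,\ \operatorname{tp}(\operatorname{mem}(u)b),\ E(u,b),\ h(x)\bigr),
$$

which we call *transition $x$*.

In other words, $\mathcal H$ copies the transitions of $\mathcal A$ and replaces each true target $[x]$ by a guess $h(x)$. The register word in state $u$ always has the type of $\operatorname{mem}(u)$, so $\mathcal H$ is a complete well-typed DRA. By induction along the list, each $u\in U$ leads $\mathcal H$ to $(u,\operatorname{mem}(u))$, and each $x\in X$ leads it to $(h(x),\operatorname{mem}(x))$.

The next two lemmas handle the two possible answers to $\mathsf{EQ}(\mathcal H)$.

**Lemma 8.** *If the words of $U$ are pairwise inequivalent and $\mathcal H$ recognizes $L$, then $u\mapsto[u]$ is an isomorphism from $\mathcal H$ to $\mathcal A$.*

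*Proof.* Let $x\in X$ and $r=\operatorname{mem}(x)$. Take a renaming $\sigma$ that maps $\operatorname{mem}(h(x))$ to $r$, and put $v=\sigma(h(x))$. By (1) and (2), $v\cong h(x)$ and $\operatorname{mem}(v)=r$. By (1), $v$ leads $\mathcal H$ to $(h(x),r)$, just as $x$ does.

If $ry\sim ry'$, some renaming fixes $r$ and maps $y$ to $y'$. So $\mathcal H$ accepts both or neither of $y,y'$ from $(h(x),r)$, which means $xy\in L\Leftrightarrow vy'\in L$. Hence $x\cong v\cong h(x)$.

The injection $u\mapsto[u]$ therefore maps the transitions leaving $u$ onto those leaving $[u]$. It also respects the initial and final states. It is onto because every state of $\mathcal A$ is reachable. ∎

**Lemma 9.** *Given a counterexample $w$ to $\mathcal H$, at most $\lceil\log_2|w|\rceil$ membership queries suffice to find $x\in X$ and a test passed by exactly one of $x$ and $h(x)$. In particular, $x\not\cong h(x)$.*

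*Proof.* Let $(u_0,r_0),\dots,(u_\ell,r_\ell)$ be the run of $\mathcal H$ on $w=a_1\cdots a_\ell$. Put $z_i=a_{i+1}\cdots a_\ell$, and let $\beta_i$ be the truth value of "$u_i$ passes $(r_i,z_i)$".

Then $\beta_0$ says that $w\in L$. Also, $\beta_\ell$ says that $u_\ell\in L$, that is, that $\mathcal H$ accepts $w$. These two values are known and differ. Any other $\beta_i$ costs one query by Lemma 6. So binary search finds an $i$ with $\beta_{i-1}\ne\beta_i$ using at most $\lceil\log_2\ell\rceil$ queries.

Let $x$ be the transition that $\mathcal H$ takes in step $i$. Its counterpart in $\mathcal A$ has the same type and deletes the same positions, so in $\mathcal A$

$$
([u_{i-1}],r_{i-1})\xrightarrow{a_i}([x],r_i).
$$

Thus $\beta_{i-1}$ says that $x$ passes $(r_i,z_i)$, while $\beta_i$ says that $u_i=h(x)$ passes it. ∎

**Example 10.** Let $L=\{abc\mid a<b<c\}$ and $U=(\varepsilon,0)$. Since $\operatorname{mem}(0\cdot1)=1$, we must guess $h(0\cdot1)=0$. The hypothesis wrongly rejects $3\cdot5\cdot8$, along the run $(\varepsilon,\varepsilon),(0,3),(0,5),(0,8)$. Here $\beta_1$ is true because $3\cdot5\cdot8\in L$, and $\beta_2$ is false because $5\cdot8\notin L$. So the test $(5,8)$ separates $0\cdot1$ from $0$. Indeed, $0\cdot1$ passes it, since $4\cdot5\cdot8\in L$.

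We can now describe the learner. It keeps the list $U$, the set $X$ of extensions, and a set of *discarded* pairs in $X\times U$. It asks $\mathsf{MQ}(\varepsilon)$ once, and asks $\mathsf{MQ}(x)$ and $\mathsf{Mem}(x)$ whenever a word $x$ enters $X$. A word $u\in U$ is a *candidate* for $x\in X$ if

$$
\operatorname{mem}(u)\sim\operatorname{mem}(x),\qquad u\in L\Leftrightarrow x\in L,\qquad\text{and }(x,u)\text{ is not discarded.}
$$

**Algorithm 1 (The DRA learner).**

1. Start with $U=(\varepsilon)$, $X=\{0\}$ and no discarded pairs.
2. While some $x\in X$ has no candidate, append $x$ to $U$ and add its extensions to $X$.
3. For each $x\in X$, let $h(x)$ be its first candidate. Ask $\mathsf{EQ}(\mathcal H)$, and return $\mathcal H$ if it is correct.
4. Otherwise, obtain $x$ from Lemma 9, discard $(x,h(x))$, and go to step 2.

A *variant* of Algorithm 1 may also discard any pairs of inequivalent words during step 2. It may find an index with $\beta_{i-1}\neq\beta_i$ by any method.

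**Theorem 11.** *Over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, the following hold.*

- *Algorithm 1 and all its variants terminate and return a DRA isomorphic to $\mathcal A$.*
- *They ask exactly $m$ memorability queries and at most $m(n-1)$ equivalence queries (one if $n=1$).*
- *Algorithm 1 asks at most $m+1+m(n-1)\lceil\log_2d\rceil$ membership queries.*

*Proof.* By Proposition 4 it suffices to treat $\mathbb Q$. Only inequivalent pairs are discarded, so a word of $U$ equivalent to $x$ is always a candidate for $x$. Step 2 therefore keeps the words of $U$ pairwise inequivalent. This gives $|U|\le n$ and $|X|\le m$.

When $x$ is appended to $U$, no earlier word is a candidate for it, and none can become one. From then on $h(x)=x$. So step 3 always builds a hypothesis in the sense of Definition 7.

Each counterexample discards a new pair $(x,u)$ with $u\not\cong x$ and $u\in L\Leftrightarrow x\in L$. If $n=1$, there is no such pair. If $n\ge2$, then $L$ is neither empty nor $\mathbb Q^*$, so $\mathcal A$ has both final and non-final states. Each $x$ then lies in at most $n-2$ such pairs. Hence there are at most $m(n-2)+1\le m(n-1)$ equivalence queries.

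The last hypothesis is isomorphic to $\mathcal A$ by Lemma 8. So $|X|=m$ at the end, and this is the number of memorability queries. Algorithm 1 spends one membership query on each word of $X\cup\{\varepsilon\}$, and at most $\lceil\log_2d\rceil$ on each counterexample. ∎

The exception for $n=1$ accounts for the final, successful equivalence query. It is needed for the learner of [9] as well.

### 4.2 Two Variants of the Learner

Theorem 11 already gives a learner within all the bounds of [9]. It also applies to the particular learner studied there. That learner keeps a set $S$ of suffixes, and in our terms it discards $(x,u)$ when some test $(\operatorname{mem}(u),z)$ with $z\in S$ separates the two words. Appendix A checks that this is a variant of Algorithm 1.

**Corollary 12** (Li, Tang and Yen [9]). *The learner of [9, Algorithm 2] terminates and returns a DRA isomorphic to $\mathcal A$. It asks $m$ memorability queries, at most $m(n-1)$ equivalence queries (one if $n=1$), and $O(dmn+m^3n^3)$ membership queries.*

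The tests $(\operatorname{mem}(u),z)$ change with $u$. This explains why the row comparison in [9] is not an equivalence relation. Running the same tests on every word removes the asymmetry and gives bounds of the form known for finite automata [11].

**Corollary 13.** *Consider the variant that keeps every test found in step 4, runs it once on each present or future word of $X\cup\{\varepsilon\}$, and discards all pairs it separates. It learns $\mathcal A$ with $m$ memorability queries, at most $n$ equivalence queries, and at most $(m+1)n+(n-1)\lceil\log_2d\rceil$ membership queries.*

*Proof.* Let the *profile* of a word consist of the type of its memorable word, its membership in $L$, and its outcomes on the kept tests. The candidates for $x$ are the words of $U$ with the same profile as $x$. The words of $U$ have distinct profiles, so $h(x)$ is the only candidate.

Each counterexample therefore leaves some word without a candidate, and $U$ grows. So there are at most $n-1$ counterexamples and at most $n-1$ tests. Each of the $m+1$ words costs at most $n$ membership queries, and Lemma 9 accounts for the rest. ∎

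Algorithm 1 and this variant also run in polynomial time. Words in $X$ have length at most $n$, and their letters are dyadic rationals with $O(n)$ bits. Once the letters of each counterexample are replaced by their ranks, every test needs only one piecewise linear interpolation, on numbers of size polynomial in $n$ and $\log d$.

## 5 Conclusion and Discussion

Memorability queries reveal the type and register update of every explored transition, and they let the learner restart the target in any configuration of a known state. Only the targets of transitions remain unknown, and these can be found as for finite automata.

The gain in queries can be large. For the strictly monotone words of length 25, where $n=50$ and $m=144$, the experiments in [9] report 554 equivalence queries and 11,922,628 membership queries. Corollary 13 guarantees at most $50$ and $7250+49\lceil\log_2d\rceil$, respectively.

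We have not treated the cost of answering the queries. The results of [9] on that question and on configuration reachability over $\mathbb Z$ are separate from the learning theorem.

## A Missing Proof of Section 4.2

We first recall the learner of [9]. Besides $U$ and $X$, it keeps a set $S$ of suffixes, initially $\{\varepsilon\}$. A word $x\in X$ is *$S$-consistent* with $u\in U$ if $\operatorname{mem}(x)\sim\operatorname{mem}(u)$ and

$$
\sigma(x)z\in L\Leftrightarrow uz\in L\qquad\text{for all }z\in S,
$$

where $\sigma$ is a renaming that maps $\operatorname{mem}(x)$ to $\operatorname{mem}(u)$. A word consistent with no member of $U$ is appended to $U$. The guess $h(x)$ is the first member of $U$ with which $x$ is consistent, where we take the rows in order of insertion.

A counterexample $w$ is scanned starting from $(v_0,y_0)=(\varepsilon,w)$. Given $v_{i-1}$ and $y_{i-1}=ay$, the learner takes the extension $x=v_{i-1}b$ and renamings $\sigma_1,\sigma_2$ such that

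$$
\sigma_1(\operatorname{mem}(v_{i-1})a)=\operatorname{mem}(v_{i-1})b,\qquad \sigma_2(\operatorname{mem}(x))=\operatorname{mem}(h(x)).
$$

It sets $(v_i,y_i)=(h(x),\sigma_2\sigma_1(y))$. At the first $i$ with $\mathsf{MQ}(v_iy_i)\ne\mathsf{MQ}(w)$, it adds $y_i$ to $S$.

*Proof of Corollary 12.* By Lemma 6, $x$ is $S$-consistent with $u$ exactly when $\operatorname{mem}(x)\sim\operatorname{mem}(u)$ and the two words agree on all tests $(\operatorname{mem}(u),z)$ with $z\in S$. Regard a pair as discarded when one of these tests separates it. Such a pair is inequivalent, and it stays discarded because $S$ only grows. Since $\varepsilon\in S$, consistency coincides with being a candidate.

We next check that the scan performs step 4. In the notation of Lemma 9, we claim that $v_i=u_i$ and that some renaming $\rho_i$ maps $(r_i,z_i)$ to $(\operatorname{mem}(u_i),y_i)$. Take $\rho_0$ to be the identity. Given $\rho_{i-1}$, the renaming $\sigma_1\rho_{i-1}$ maps $r_{i-1}a_i$ to $\operatorname{mem}(u_{i-1})b$, so $\mathcal H$ takes transition $x$ in step $i$. Deleting the same positions on both sides shows that it maps $r_i$ to $\operatorname{mem}(x)$. Hence $\rho_i=\sigma_2\sigma_1\rho_{i-1}$ proves the claim.

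By (1), the tests $(r_i,z_i)$ and $(\operatorname{mem}(u_i),y_i)$ are passed by the same words. So $\mathsf{MQ}(v_iy_i)=\beta_i$, and the scan stops at the first $i$ with $\beta_{i-1}\ne\beta_i$. Adding $y_i$ to $S$ then discards $(x,h(x))$. The learner is therefore a variant of Algorithm 1, and Theorem 11 gives every claim except the number of membership queries.

There are $O(mn)$ counterexamples. So $|S|=O(mn)$, and all scans together cost $O(dmn)$ queries. One consistency check costs $O(|S|)$ queries. Even if all of the at most $mn$ pairs are checked again after each of the $O(mn)$ changes to $U$ or $S$, the checks cost $O(m^3n^3)$ queries in total. ∎
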